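# Super-resolution reconstruction of 3D images with separated interfaces from three non-coplanar thick-slice scans

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the resolution that multi-frame MRI can reach from gap-free slices of thickness $h$ with in-plane pixels of size $\delta\le h$. The images are piecewise constant and, in every ball of radius a large fixed multiple of $h$, have at most one interface, a Lipschitz graph of small slope. On this class, three scans with linearly independent slice normals have minimax error of order $\delta$, like an isotropic scan with voxels of size $\delta$. Protocols with coplanar normals need on the order of $h/\delta$ scans, or more, to do as well. With box slice profiles, every linear method using a fixed number of scans has worst-case error of order at least $h$. We also prove that, from three independent scans with noiseless and continuous in-plane data, isotropic total variation minimization recovers every image of the class exactly. This requires no low rank, no genericity and no smoothness beyond the Lipschitz condition.

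## I. INTRODUCTION

A magnetic resonance imaging (MRI) scan usually consists of a stack of slices. Each slice is finely sampled in its own plane, but averages the signal over several millimeters in the normal direction. Thin slices cost time and signal, so isotropic high-resolution volumes are often out of reach.

Multi-frame super-resolution combines several thick-slice scans instead [2]. The scans may be shifted along a common normal [3], rotated about a common axis [4], or mutually orthogonal [5]. Shifts and rotations are compared in [6]. The volume is then estimated by regularized inversion, often with total variation (TV) [7], [8].

Prévost and Odille [1] pointed out that existing reconstruction methods lacked exact recovery guarantees. They obtained such guarantees for three orthogonal scans under a Tucker model, and left other regularizers and non-orthogonal scans as open questions. However, uniqueness in their model requires one multilinear rank to be at most the number of slices. This excludes even a ball (see Proposition IV.4). It thus remained unclear whether a few thick-slice scans can deliver their in-plane resolution on objects with curved boundaries.

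Related questions have been studied for other measurements. Holler and Wirth [9] recover planar images with separated axis-parallel edges from Fourier data by anisotropic TV, under a sign condition. Ongie and Jacob [10] use annihilating filters for edges that are zero sets of trigonometric polynomials. For isotropic TV, De Castro, Duval and Petit [11] prove support stability under a non-degenerate source condition, and note that sufficient conditions for identifiability are mostly open. Cohen and coauthors [12], [13] show that nonlinear methods outperform linear ones on isotropic cell averages. That gain comes from the smoothness of the interface and disappears for Lipschitz interfaces.

In this paper, we replace low rank with a geometric condition that is invariant under rotations. At the scale of a large fixed number of slices, the image has at most one interface, which is a Lipschitz graph of small slope. The interfaces may be rough at all smaller scales. Their number, topology and contrasts are unknown. For slices without gaps and a known acquisition geometry, we obtain three results.

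- **Exact recovery.** If the slice normals span $\mathbb R^3$, and the data are noiseless and continuous in-plane, every such piecewise constant image is the unique minimizer of isotropic TV (Theorem III.1).
- **Isotropic resolution.** With pixels of size $\delta$, a local algorithm reconstructs these images from three such scans with error $O(\delta)$, uniformly in $h$. It is stable under noise and model error, and extends to piecewise smooth images (Theorem IV.1 and Corollary IV.2).
- **Converses.** The order $\delta$ is optimal. Coplanar normals, which include shifted scans and scans rotated about an in-plane axis, need at least a constant times $h/\delta$ scans to reach it. With box profiles and a fixed number of scans, linear methods cannot improve on the order $h$ (Theorem IV.3).

We know of no earlier exact recovery theorem for TV from thick-slice data. Our proof starts from the classical calibration of a graph by its normal field, and from a distance-weighted variation as in [9]. Its main step shows that a second scan detects any blurring of the interface that the first one misses. For orthogonal scans, this step is related to the additive sets of [14]. The algorithm adapts subcell resolution [15] and the oriented stencils of [13] to several anisotropic scans, and its analysis uses the best-fit argument of [12].

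The rest of Section I fixes the notation. Section II presents the model and the algorithm. Section III proves exact recovery, and Section IV determines the resolution.

### A. Basic notation

We write $B(x,r)$ for an open ball, $\mathbf 1_E$ for an indicator function and $\|\cdot\|_1$ for the $L^1$ norm. Given a unit vector $\theta$, we identify $x=y+t\theta$ with $(y,t)\in\theta^\perp\times\mathbb R$. A vector $q$ then has components $(q_\parallel,q_t)$, and $v_y=v(y,\cdot)$ is called a column of $v$. Positive constants $c,C$ may change from line to line.

An *$\varepsilon$-epigraph* with unit axis $n$ is a set
$$E=\{x:\ x\cdot n>\gamma(x-(x\cdot n)n)\},$$
where $\gamma:n^\perp\to\mathbb R$ is $\varepsilon$-Lipschitz.

### B. Functions of bounded variation

For $v\in BV(\mathbb R^3)$, we write $Dv=\nu_v|Dv|$ and $\mathrm{TV}(v)=|Dv|(\mathbb R^3)$. We use the Poincaré inequality, compactness, bi-Lipschitz invariance and slicing in $BV$ [16, Ch. 3]. Slicing states that
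$$D_tv=dy\otimes Dv_y,\qquad D_yv=D(v(\cdot,t))\otimes dt,$$
and likewise for the variation measures.

Let $g$ be Lipschitz, with a bounded Borel representative of $\nabla g$, and put $\sigma=t-g(y)$. In the coordinates $(y,\sigma)$, the $y$-derivative of $v$ is the image of the measure $D_yv+\nabla g\,D_tv$. This follows from slicing by testing with functions $\psi(y,t-g(y))$.

## II. SUPER-RESOLUTION BY LOCAL INTERFACE APPROXIMATION

### A. The image reconstruction problem

We observe $N$ scans with unit slice normals $\theta_1,\dots,\theta_N$. Slice $k\in\mathbb Z$ of scan $j$ is
$$(A_{j,k}u)(y)=\int u(y+t\theta_j)\,\varphi_{j,k}(t)\,dt,\qquad y\in\theta_j^\perp. \tag{1}$$
Fix $M\ge2$. Throughout, each profile $\varphi_{j,k}\ge0$ vanishes outside a closed interval $I_{j,k}$ of length $Mh$, has integral at least $h$, and has variation at most $M$. We assume that $\Phi_j=\sum_k\varphi_{j,k}$ satisfies
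$$1\le\Phi_j\le M,\qquad |\Phi_j'|\le M/h,\qquad |\Phi_j''|\le M/h^2. \tag{2}$$
The lower bound excludes gaps. These assumptions imply that the intervals $I_{j,k}$ of one scan have bounded overlap.

They cover overlapping translates of a smooth bump. They also cover *box profiles*, the indicators of consecutive intervals of length $h$. Three orthogonal scans with box profiles give the continuous version of the averaging model in [1].

We write $Au=(A_{j,k}u)_{j,k}$ and $\|Y\|_1=\sum_{j,k}\|Y_{j,k}\|_1$. For $0<\delta\le h$, the data $A^\delta u$ are obtained by averaging each slice over the pixels of a square grid of side $\delta$ in $\theta_j^\perp$. A *voxel* is the product of a pixel and an interval $I_{j,k}$.

The orientations enter through
$$\kappa=\min_{|n|=1}\max_j|n\cdot\theta_j|. \tag{3}$$
Thus $\kappa=0$ if and only if the normals are coplanar. For three orthogonal scans, $\kappa=1/\sqrt3$.

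### B. Interface model

Let $\mathcal U(\rho,\varepsilon)$ be the set of nonzero, compactly supported images $u:\mathbb R^3\to[0,1]$ such that, in every ball of radius $\rho$,
$$u=a_0+a\mathbf 1_E\quad\text{a.e.},$$
where $a>0$ and $E$ is an $\varepsilon$-epigraph. Here $a_0$, $a$ and $E$ depend on the ball, and $\partial E$ may miss it. The interface $\Sigma=\operatorname{supp}Du$ has zero volume. Every nonzero, compactly supported, piecewise constant image with values in $[0,1]$ and finitely many disjoint closed $C^1$ interfaces lies in $\mathcal U(\rho,\varepsilon)$ for small $\rho$.

We define the *resolution* of a reconstruction map $\mathcal R$ as
$$\operatorname{res}(\mathcal R)=\sup_{u\in\mathcal U(\rho,\varepsilon)}\frac{\|\mathcal R(A^\delta u)-u\|_1}{\mathrm{TV}(u)}. \tag{4}$$
This is a length. For binary images it measures the mean displacement of the interface.

We will also study the convex problem
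$$\min_{v\in BV(\mathbb R^3)}\mathrm{TV}(v)\quad\text{subject to}\quad Av=Au. \tag{5}$$
It uses no knowledge of the model and no bounds on the intensities.

### C. Proposed algorithm

Assume $\kappa>0$ and fix a degree $d\ge0$. Put $\Lambda=1+2(d+1)(2M+1)$. Let $K\ge8(\Lambda+1)$ be a sufficiently large constant depending on $M,d,\kappa$. We partition space into cubes $Q$ of side $h$ and center $x_Q$, and set $B_Q=B(x_Q,Kh)$.

For an interval $W$, let $\mathcal P(W)$ consist of the functions $P_-\mathbf 1_{t<\tau}+P_+\mathbf 1_{t>\tau}$, where $\tau\in W$ and $P_\pm$ are polynomials of degree at most $d$ bounded by $2$ on $W$. This set is compact in $L^1(W)$.

---

**Algorithm 1**

**input:** data $Y$, constant on each pixel. **output:** an image $\hat u$.

1. In the coordinates of the first scan, form the coarse image
$$\bar u(y,t)=\frac1{\Phi_1(t)}\sum_k\varphi_{1,k}(t)\,\frac{Y_{1,k}(y)}{\int\varphi_{1,k}}.$$
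2. For each $Q$, compute $G_Q=-\int\bar u\,\nabla\omega_Q$, where $\omega_Q(x)=(1-2|x-x_Q|/(Kh))_+$. Select a scan $j$ maximizing $|G_Q\cdot\theta_j|$, and put $W=x_Q\cdot\theta_j+[-\Lambda h,\Lambda h]$.
3. For each pixel of that scan meeting the projection of $Q$, compute
$$\hat s\in\operatorname*{argmin}_{s\in\mathcal P(W)}\ \sum_{k:\,I_{j,k}\subset W}\Big|Y_{j,k}-\int\varphi_{j,k}\,s\Big|.$$
Set $\hat u(y,t)=\hat s(t)$ on the part of $Q$ above this pixel.

---

Each fit involves a number of samples and parameters bounded in terms of $M$ and $d$.

## III. EXACT RECOVERY ANALYSIS

In this section the data are noiseless and continuous in-plane.

**Theorem III.1.** *Assume one of the following.*

1) *$\kappa>0$ and $u\in\mathcal U(\rho,\varepsilon)$, with $\varepsilon\le\varepsilon_0(M,\kappa)$ and $\rho\ge K_0(M,\kappa)\,h$.*
2) *There are three orthogonal scans and each $\Phi_j$ is constant. For some $L>0$, we have $u\in\mathcal U(\rho,L)$ with all epigraph axes among the $\pm\theta_j$, and $\rho\ge K_0(M,L)\,h$.*

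*Then every $v\in BV(\mathbb R^3)$ with $Av=Au$ satisfies*
$$\mathrm{TV}(v)-\mathrm{TV}(u)\ \ge\ \frac ch\int\min\Big(\frac{\operatorname{dist}(x,\Sigma)}h,1\Big)\,|v-u|\,dx, \tag{6}$$
*where $c$ depends on the same parameters as $K_0$. In particular, $u$ is the unique solution of (5).*

Case 2) allows arbitrarily steep graphs. For instance, it covers a large octahedron with vertices on the axes. It also covers $\mathcal U(\rho,\varepsilon)$ for every $\varepsilon<1/\sqrt2$, with $L$ depending on $\varepsilon$. Indeed, the function $x\cdot n-\gamma$ defining an $\varepsilon$-epigraph increases at rate at least $(1-\varepsilon\sqrt2)/\sqrt3$ along one of the $\pm\theta_j$.

### A. Local coordinates

Rescale so that $h=1$, and put
$$w=v-u,\qquad m=\min(\operatorname{dist}(\cdot,\Sigma),1),\qquad \mu=m^2|Dv|.$$
Let $\ell$ be a large number, to be fixed last, and suppose that $\rho\ge4\ell$. The constants below depend only on $(M,\kappa)$ in case 1) and on $(M,L)$ in case 2).

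Take a smooth partition of unity $\chi_i(x)=\chi_*(x/\ell-i)$, $i\in\mathbb Z^3$, where $\chi_*\ge0$ is supported in $(-1,1)^3$ and positive on $[-3/4,3/4]^3$. Then $|\nabla^2\chi_i|\le C/\ell^2$. By nonnegativity, $|\nabla\chi_i|\le C\sqrt{\chi_i}/\ell$.

Fix $i$, put $B_i=B(\ell i,3\ell)$, and write $u=a_0+a\mathbf 1_E$ on $B(\ell i,4\ell)$. Let $n$ be the axis of $E$. In case 2), take $\theta=n$. In case 1), assume $\varepsilon\le\kappa/2$ and take $\theta=\pm\theta_j$ with $\theta\cdot n\ge\kappa$. The function defining $E$ is then $2$-Lipschitz and increases at rate at least $\kappa/2$ along $\theta$, and we set $L=4/\kappa$. In both cases,
$$E=\{\sigma>0\},\qquad\sigma=t-g(y),$$
where $g$ is $L$-Lipschitz. On $B_i$, the weight $m$ is comparable to $\min(|\sigma|,1)$. We denote the profiles of this scan, reflected if necessary, by $\varphi_k$, with intervals $I_k$ and sum $\Phi$.

Define
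$$p(y)=\frac{(-\nabla g,1)}{\sqrt{1+|\nabla g|^2}},\qquad \eta=|Dv|-p\cdot Dv=\tfrac12|\nu_v-p|^2\,|Dv|.$$
Where $g$ is not differentiable, choose $\nabla g$ so that $p=n$. In case 1), $|p-n|\le\varepsilon$ everywhere. On $B_i$ we have $Du=p|Du|$, and therefore
$$T:=D_yw+\nabla g\,D_tw=D_yv+\nabla g\,D_tv.$$

Put $L_1=\sqrt{1+L^2}$. Then
$$(\nu_v)_t\ge\frac1{L_1}-|\nu_v-p|\ge\frac1{2L_1}-\frac{L_1}2|\nu_v-p|^2,$$
which gives the inequality of measures
$$|Dv|\le2L_1\,D_tv+2L_1^2\,\eta. \tag{7}$$
Moreover, $|T|\le C|\nu_v-p|\,|Dv|$. Hence, for $F_1,F_2\ge0$ supported in $B_i$,
$$\int F_1F_2\,d|T|\le C\Big(\int F_1^2\,d\eta\Big)^{1/2}\Big(\int F_2^2\,d|Dv|\Big)^{1/2}. \tag{8}$$

For almost every $y$, we have $\int\varphi_kw_y=0$ for all $k$. Every closed interval of length $2M$ contains some $I_k$, because $\Phi$ is positive at its midpoint. Thus, almost everywhere in $B_i$,
$$|w(y,t)|\le\begin{cases}|Dv_y|([t,t+2M]),&\sigma>0,\\ |Dv_y|([t-2M,t]),&\sigma<0.\end{cases} \tag{9}$$
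A point at height $\sigma'$ contributes to (9) only for $|\sigma|\le|\sigma'|$, and for a set of $t$ of length at most $\min(|\sigma'|,2M)$. Fubini's theorem gives
$$\int_Sm|w|\le C\mu(S^+) \tag{10}$$
whenever the closed $2M$-neighborhood $S^+$ of $S$ lies in $B_i$.

Finally, put $r(y,t)=\Phi(t)/\Phi(g(y))$. By (2), $|\log r|\le M|\sigma|$, and $|r-1|\le Cm$ on $B_i$. In case 2), $r=1$.

### B. Detection of blur

The measure $\eta$ controls the direction of $Dv$, but not its location. For example, it vanishes if the interface is smeared along $\theta$. The next lemma uses the data to control the location as well.

**Lemma III.2.** *For $\varepsilon_0$ small enough, there is a constant $K_1$ such that, whenever $B=B(x_0,K_1)\subset B_i$,*
$$\mu(B(x_0,1))\le C\big(\eta(B)+\sqrt{\eta(B)\mu(B)}\big).$$

*Proof.* All sets used below lie within a bounded distance of $x_0$. We take $K_1$ large enough that $B$ contains them. Put $R=2M+2$ and $\mathcal T=\{|\sigma|\le R\}$.

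*Step 1: away from the interface.* Consider a unit interval $J$ in a column, on which $|\sigma|\ge R$. Choose $I_k$ in the interval of length $2M$ just below $J$, and $I_{k'}$ in the one just above. The function
$$\Theta(t)=\int_{-\infty}^t\Big(\frac{\varphi_k}{\int\varphi_k}-\frac{\varphi_{k'}}{\int\varphi_{k'}}\Big)$$
takes values in $[0,1]$, equals $1$ on $J$, and vanishes near $g(y)$. For almost every $y$,
$$\int\Theta\,dDv_y=-\int\Theta'w_y=0.$$
Choose $k,k'$ measurably in $y$, test (7) with $\Theta$ over a bounded set of columns, and sum over unit intervals of $\sigma$. Together with (9), this gives
$$|Dv|(S\setminus\mathcal T)+\int_{S\setminus\mathcal T}|w|\le C\eta(B) \tag{11}$$
for any ball $S$ of fixed radius about $x_0$, provided $K_1$ is large enough.

This proves the lemma if $B(x_0,1)$ misses $\mathcal T$. Otherwise, place the origin at a point of the graph within distance $R+1$ of $x_0$.

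*Step 2: reduction to one moment.* We will construct a weight $\psi(y)\in[0,1]$, with bounded support and equal to $1$ on $\{|y|\le R+2\}$, and a function $H$ with $c\le H(\sigma)/\sigma\le C$ for $0<|\sigma|\le R$, such that
$$\Big|\int_{\mathcal T}\psi(y)H(\sigma)\,w\Big|\le C\big(\eta(B)+\sqrt{\eta(B)\mu(B)}\big). \tag{12}$$
To see that this suffices, let $\zeta(\sigma)=\int_0^\sigma H$ on $[-R,R]$. Extend $\zeta$ to a nonnegative Lipschitz function vanishing for $|\sigma|\ge R+1$. On $\mathcal T$ we have $\zeta\ge c\sigma^2$. Since $\zeta(0)=0$, (7) yields
$$\int\psi\zeta\,d|Dv|\le-2L_1\int\psi\zeta'w+C\eta(B).$$
The lemma then follows from (11) and (12).

*Step 3: a relation between two scans.* Let $\theta^*$ be the normal of any scan, with profiles $\varphi_k^*$. Let $f$ be a finite sum of products of some $\varphi_k^*$ with a function of the in-plane variables of that scan. Assume that $|f|\le C$ and that $f$ is supported within distance $C$ of the origin. Then $\int fw=0$.

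Next, in each $\theta$-column, sum the $\varphi_k$ whose intervals meet $[g-R,g+R]$, and divide by $\Phi(g)$. The result equals $r$ on $\mathcal T$ and is orthogonal to $w_y$. Multiply it by $f(y,g(y))$ and subtract it from $f$. By (11),
$$\Big|\int_{\mathcal T}\big[f(y,t)-r(y,t)f(y,g(y))\big]\,w\Big|\le C\eta(B). \tag{13}$$

*Step 4: proof of (12) in case 2).* Take $\theta^*\perp\theta$, and write $y=(y_1,y_2)$ with $y_1$ along $\theta^*$. Sum the $\varphi_k^*(y_1)$ whose intervals meet $[-R-2,R+2]$, divide by the constant $\sum_k\varphi_k^*$, and multiply by $\mathbf 1_{|y_2|\le R+2}$. Call the result $\psi(y)$.

For a large constant $R'$, take $f=\psi(y)\,t\,\mathbf 1_{|t|\le R'}$. The bracket in (13) equals $\psi\sigma$ on $\mathcal T$. This is (12) with $H(\sigma)=\sigma$.

*Step 5: proof of (12) in case 1).* Apply (3) to a unit vector orthogonal to $n$. This gives a slice normal $\theta^*$ with $(n\cdot\theta^*)^2\le1-\kappa^2$. Let $e$ be the normalized projection of $n$ onto $(\theta^*)^\perp$, so that $e\cdot n\ge\kappa$. Use orthonormal coordinates $(\xi_1,\xi_2,s)$, with $\xi_1$ along $\theta^*$ and $s$ along $e$, and write $\theta=(\theta_\xi,\theta_s)$.

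As before, $\partial E$ is a Lipschitz graph $s=\Gamma(\xi)$, with $\Gamma(0)=0$. Let $s=\Gamma_0(\xi)$ be the plane $n^\perp$. Any two points of $\partial E$ satisfy $|(x-x')\cdot n|\le\varepsilon|x-x'|$, so $\Gamma-\Gamma_0$ is $C\varepsilon$-Lipschitz.

Parametrize $\mathcal T$ by $(\xi,\Gamma(\xi))+\sigma\theta$, and write $\tilde w(\xi,\sigma)$ for $w$ in these coordinates. The map $\xi\mapsto y$ is bi-Lipschitz, and $dy=J\,d\xi$ with
$$J=\theta_s-\nabla\Gamma\cdot\theta_\xi=J_0+O(\varepsilon),\qquad J_0=\theta_s-\nabla\Gamma_0\cdot\theta_\xi=\frac{n\cdot\theta}{n\cdot e}\in[\kappa,1/\kappa].$$

Choose a profile $\varphi^*$ of the scan $\theta^*$ whose interval contains $0$. Put
$$b(\xi)=\varphi^*(\xi_1)(1-|\xi_2|)_+,\qquad\lambda=\frac{M+1}\kappa,\qquad f=b(\xi)\exp(\lambda s)\,\mathbf 1_{|s|\le R'}.$$
For a large constant $R'$, the last cutoff has no effect on $\mathcal T$. The integral in (13) is then $\iint\Delta\tilde w\,d\xi\,d\sigma$, where
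$$\Delta=J\exp(\lambda\Gamma)\,\Xi,\qquad \Xi(\xi,\sigma)=b(\xi+\sigma\theta_\xi)\exp(\lambda\sigma\theta_s)-r\,b(\xi).$$
These functions vanish for $\xi$ outside a fixed square $P$. We enlarge $P$ so that its image under $\xi\mapsto y$ contains $\{|y|\le R+2\}$. Since $\varphi^*$ has bounded variation and $|r-1|\le C|\sigma|$,
$$\int|\Xi(\xi,\sigma)|\,d\xi_1\le C|\sigma|\quad\text{for every }\xi_2. \tag{14}$$

Set $H(\sigma)=\int\Delta\,d\xi$ and $Z=\int J_0\exp(\lambda\Gamma_0)\,b\,d\xi$, so that $c\le Z\le C$. By (14), replacing $J\exp(\lambda\Gamma)$ with $J_0\exp(\lambda\Gamma_0)$ changes $H$ by $O(\varepsilon|\sigma|)$. A translation of $\xi$ in the first term of $\Xi$ then gives
$$H(\sigma)=Z\big[\exp(\lambda J_0\sigma)-\bar r(\sigma)\big]+O(\varepsilon|\sigma|),$$
where $\bar r(\sigma)$ is a weighted mean of $r$. We have $|\log\bar r|\le M|\sigma|$ and $\lambda J_0\ge M+1$. Therefore $c\le H(\sigma)/\sigma\le C$ for $0<|\sigma|\le R$, provided $\varepsilon_0$ is small.

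Let $\bar w(\sigma)$ be the mean of $\tilde w(\cdot,\sigma)$ on $P$ for the measure $J\,d\xi$. Put $z=\tilde w(\cdot,\sigma)-\bar w(\sigma)$. For almost every $\sigma$, (14), the one-dimensional embedding $BV\subset L^\infty$ and the Poincaré inequality give
$$\Big|\int_P\Delta z\Big|\le C|\sigma|\int\operatorname*{ess\,sup}_{\xi_1}|z|\,d\xi_2\le C|\sigma|\big(\|z\|_{L^1(P)}+|Dz|(P)\big)\le C|\sigma|\,|Dz|(P).$$
By Section I-B and (8), the integral of the right-hand side over $|\sigma|\le R$ is at most
$$C\int_{B\cap\mathcal T}|\sigma|\,d|T|\le C\sqrt{\eta(B)\mu(B)}.$$
With (13), this bounds $|\int H\bar w\,d\sigma|$ by the right-hand side of (12). Taking for $\psi$ the indicator of the image of $P$ proves (12). $\square$

### C. Approximate calibration

The divergence of $p$ is only a distribution. We can still estimate $\int\chi_i\,p\cdot dDw$, because $p$ is rough only in the in-plane variables, which the scan resolves completely. Put
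$$\mathcal E_i=\int\chi_i\,d\eta,\qquad\mathcal H_i=\mu(B_i).$$
Let $\iota=1$ and $\varepsilon_*=\varepsilon$ in case 1), and let $\iota=\varepsilon_*=0$ in case 2).

**Lemma III.3.** *For $\ell$ large enough,*
$$\Big|\int\chi_i\,p\cdot dDw\Big|\le C(\varepsilon_*+\ell^{-1})\big(\sqrt{\mathcal E_i\mathcal H_i}+\mathcal H_i\big).$$

*Proof.* Write $\chi=\chi_i$. Let $t_k(y)=g(y)$ if $\operatorname{dist}(g(y),I_k)\le1$, and let $t_k(y)$ be the midpoint of $I_k$ otherwise. Define
$$(\Pi F)(y,t)=\frac1{\Phi(g(y))}\sum_kF(y,t_k(y))\,\varphi_k(t).$$
If $\varphi_k(t)\ne0$, then $|t-t_k|\le(M+1)\min(|\sigma|,1)$.

Let $F$ be bounded, Borel, Lipschitz in $t$ and supported in $B(\ell i,2\ell)$. Then $\int w\,\Pi F=0$, and
$$|F-\Pi F|\le|1-r||F|+|rF-\Pi F|\le Cm\,(\|F\|_\infty+\|\partial_tF\|_\infty).$$
Thus (10) gives
$$\Big|\int Fw\Big|\le C(\|F\|_\infty+\|\partial_tF\|_\infty)\,\mathcal H_i. \tag{15}$$

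We claim that every Borel vector field $q(y)$ with $|q|\le1$ satisfies
$$\Big|\int\chi\,q\cdot dDw\Big|\le C(\iota+\ell^{-1})\big(\sqrt{\mathcal E_i\mathcal H_i}+\mathcal H_i\big). \tag{16}$$
Put $\alpha(y)=q_\parallel\cdot\nabla g$ and decompose
$$\chi\,q\cdot Dw=\chi(q_t-\alpha)D_tw+(\chi-\Pi\chi)\,q_\parallel\cdot T+(\Pi\chi)\,q_\parallel\cdot D_yw+\alpha\,(\Pi\chi)D_tw.$$

- *First term.* Integrate by parts in $t$ and apply (15). The integral is $O(\mathcal H_i/\ell)$.

- *Second term.* Taylor's formula at $t$ gives
$$|\chi-\Pi\chi|\le|1-r|\chi+\frac{Cm\sqrt\chi}\ell+\frac{Cm^2}{\ell^2}\le C(\iota+\ell^{-1})(m\sqrt\chi+m^2).$$
The required bound follows from (8) and $|T|\le C|Dv|$.

- *Third term.* The projection of the measure $\varphi_k(t)D_yw$ onto the $y$-plane is the derivative of $y\mapsto\int\varphi_kw_y$, which is zero. The field $(\Pi\chi)q_\parallel$ is a finite sum of bounded Borel functions of $y$ multiplied by profiles $\varphi_k(t)$. Hence this term integrates to zero.

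- *Fourth term.* Let $[\sigma]$ be $\sigma$ truncated to $[-1,1]$, and put $F(y,t)=\chi(y,t-[\sigma])$. Both $\Pi\chi-rF$ and $\partial_tF$ vanish for $|\sigma|<1$ and are $O(1/\ell)$ elsewhere. Replacing $\Pi\chi$ with $rF$ therefore costs $O(\mathcal H_i/\ell)$. Next,
$$\int\alpha rF\,dD_tw=-\int\alpha r\,(\partial_tF)\,w-\int\alpha F\,(\partial_tr)\,w.$$
The first integral is $O(\mathcal H_i/\ell)$ by (10). The second is $O(\iota\mathcal H_i)$ by (15) and (2).

This proves (16). In case 2), take $q=p$. In case 1), take $q=(p-n)/\varepsilon$, and note that (15) gives
$$\int\chi\,n\cdot dDw=-\int(\partial_n\chi)\,w=O(\mathcal H_i/\ell).\qquad\square$$

### D. Global recovery

*Proof of Theorem III.1.* Write $p_i,\eta_i$ for the objects attached to $B_i$. Put $\mathcal E=\sum_i\mathcal E_i$ and $\mathcal H=\mu(\mathbb R^3)$. Both are finite.

The unit balls centered at the points $x_0\in\mathbb Z^3$ cover space. Suppose that $\ell\ge4K_1$, and let $i$ be a lattice point nearest to $x_0/\ell$. Then $B(x_0,K_1)\subset B_i$, and $\chi_i\ge c$ on this ball. Sum Lemma III.2 over $x_0$. Bounded overlap and the Cauchy–Schwarz inequality give $\mathcal H\le C(\mathcal E+\sqrt{\mathcal E\mathcal H})$. Hence $\mathcal H\le C\mathcal E$, with $C$ independent of $\ell$ and $\varepsilon$.

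Since $p_i\cdot Du=|Du|$ on $B_i$, Lemma III.3 now yields
$$\mathrm{TV}(v)-\mathrm{TV}(u)=\sum_i\Big(\mathcal E_i+\int\chi_i\,p_i\cdot dDw\Big)\ge\big(1-C(\varepsilon_*+\ell^{-1})\big)\,\mathcal E.$$
Fix $\varepsilon_0$ small and $\ell$ large so that the factor in front of $\mathcal E$ is at least $1/2$, and put $K_0=4\ell$. Summing (10) over the balls $B(\ell i,2\ell)$ gives $\int m|w|\le C\mathcal H\le C\mathcal E$. This proves (6). Uniqueness follows because $m>0$ almost everywhere. $\square$

## IV. RESOLUTION ANALYSIS

We now turn to pixels of positive size. The Poincaré inequality on each pixel and the bound $\sum_k|D(A_{j,k}u)|(\theta_j^\perp)\le M\,\mathrm{TV}(u)$ give
$$\|A^\delta u-Au\|_1\le CNM\delta\,\mathrm{TV}(u). \tag{17}$$
The slice thickness does not appear in this estimate. It therefore suffices to invert $A$ with an error linear in the data error.

### A. Stable recovery

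We allow smooth variations of intensity. Let $\mathcal V_Q$ consist of the functions $f_-+(f_+-f_-)\mathbf 1_E$ on $B_Q$ with the following properties. The set $E$ is a $(\kappa/4)$-epigraph, and $f_\pm$ are polynomials of degree at most $d$ bounded by $2$ on $B_Q$. Moreover, either $f_+=f_-$, or
$$a:=\inf_{B_Q}(f_+-f_-)>0\quad\text{and}\quad\operatorname{osc}_{B_Q}f_\pm\le a/K.$$
Put $\beta_Q(u)=\inf_{v\in\mathcal V_Q}\|u-v\|_{L^1(B_Q)}$.

**Theorem IV.1.** *Assume $\kappa>0$. For every $u\in L^1(\mathbb R^3)$ and all pixel data $Y$, Algorithm 1 satisfies*
$$\|\hat u-u\|_1\le C\Big(\|Y-Au\|_1+\sum_Q\beta_Q(u)\Big), \tag{18}$$
*where $C$ depends only on $M,d,\kappa,N$.*

*Proof.* Take $h=1$, and fix $Q$ and $v\in\mathcal V_Q$. Let $D$ be the $L^1$ norm of $Y-Av$ over those $(j,k,y)$ for which the segment $y+I_{j,k}\theta_j$ lies in $B_Q$. We will show that
$$\|\hat u-v\|_{L^1(Q)}\le CD. \tag{19}$$
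The quantity $D$ is at most the corresponding local norm of $Y-Au$, plus $NM\|u-v\|_{L^1(B_Q)}$. Hence (18) follows by minimizing over $v$ and summing over $Q$.

Call a scan *good* if, on the window $W$ of each of its columns through $Q$, the function $v_y$ belongs to $\mathcal P(W)$ with $P_+-P_-$ not changing sign. Suppose that the selected scan is good. By minimality, the data of $\hat s$ and $v_y$ differ by at most twice the residual of $v_y$. Lemma A.1 in the Appendix, integrated over $y$, then gives (19).

If $f_+=f_-$, or if $\partial E$ misses $B(x_Q,\Lambda+1)$, every scan is good. Otherwise, suppose first that $D>a$. Then $|v-f_-|\le2a<2D$ on $B_Q$, so the residual of $f_-$ is at most $CD$. Applying (19) to the polynomial $f_-$ proves it for $v$.

It remains to treat the case where $D\le a$ and $\partial E$ meets $B(x_Q,\Lambda+1)$. In the rest of the proof, the constants are independent of $K$. With $a_0=f_-(x_Q)$, we have $v=a_0+a\mathbf 1_E+O(a/K)$ on $B_Q$. Applied to $Av$, Step 1 of the algorithm averages $v$ over distances at most $M$. The $M$-neighborhood of $\partial E$ has volume $O(K^2)$ in $B_Q$. Therefore
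$$\|\bar u-a_0-a\mathbf 1_E\|_{L^1(B(x_Q,K/2))}\le CaK^2+D\le CaK^2.$$
Since $|\nabla\omega_Q|\le2/K$, it follows that
$$G_Q=a\int\omega_Q\,dD\mathbf 1_E+O(aK).$$

The graph meets $B(x_Q,K/8)$, so $Z:=\int\omega_Q\,d|D\mathbf 1_E|\ge cK^2$. Its normals are within $\kappa/4$ of its axis $n$. Thus, for $K$ large,
$$\Big|\frac{G_Q}{aZ}-n\Big|\le\frac\kappa4+\frac CK\le\frac{5\kappa}{16}.$$
By (3), the selected scan satisfies $|n\cdot\theta_j|\ge3\kappa/8>\kappa/4$. Each of its columns crosses $\partial E$ exactly once, so it is good. $\square$

**Corollary IV.2.** *Assume $\kappa>0$.*

1) *Let $u\in\mathcal U(\rho,\varepsilon)$, with $\varepsilon\le\kappa/4$ and $\rho\ge Kh$. Then*
$$\|\hat u-u\|_1\le C\big(\delta\,\mathrm{TV}(u)+\|Y-A^\delta u\|_1\big).$$
*In particular, Algorithm 1 has resolution at most $C\delta$, where $C$ does not depend on $h$.*

2) *Let $u\in BV(\mathbb R^3)$ be compactly supported, with values in $[0,1]$. Suppose that, as $h\to0$, we have $u=f_-+(f_+-f_-)\mathbf 1_E$ on all but $O(1/h)$ of the balls $B_Q$. Here $E$ is a $(\kappa/4)$-epigraph, the $f_\pm$ take values in $[0,1]$ and are uniformly bounded in $C^2$, and either $f_+=f_-$ or $f_+-f_-$ exceeds a fixed positive constant. Then, with $d=1$ and $Y=A^\delta u$,*
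$$\|\hat u-u\|_1=O(\delta+h^2).$$

*Proof.*

- *Proof of 1)* Every $\beta_Q(u)$ vanishes. Combine (17) and (18).
- *Proof of 2)* For small $h$, the affine Taylor polynomials of $f_\pm$ define an element of $\mathcal V_Q$. Hence $\beta_Q=O(h^5)$ on regular balls, and only $O(h^{-3})$ of them meet the support of $u$. Each exceptional ball contributes $O(h^3)$. $\square$

The exceptional balls in 2) leave room for creases and junctions along curves of finite length. For such images, $h=\sqrt\delta$ still gives error $O(\delta)$.

### B. Limits of recovery

**Theorem IV.3.** *Let $0<\varepsilon\le1$ and $\delta\le h\le\rho$, and let $\mathcal R$ be any reconstruction map. Below, $c$ depends only on $M$, and $c_N$ only on $N$.*

1) *For any orientations, $\operatorname{res}(\mathcal R)\ge c\,\varepsilon\delta/\sqrt N$.*
2) *If the normals are coplanar and $N\le h/\delta$, then $\operatorname{res}(\mathcal R)\ge c\,\varepsilon\,(h\delta^2/N)^{1/3}$.*
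3) *Assume box profiles. If $\mathcal R$ is linear, or if the normals are coplanar, then $\operatorname{res}(\mathcal R)\ge c_N\,\varepsilon h$.*

Part 1) includes the isotropic scan, for which $N=1$ and $h=\delta$. For fixed $\varepsilon$ and under the assumptions of Corollary IV.2, part 1), three independent thick-slice scans therefore match its resolution up to constants. They use a fraction of order $\delta/h$ of its measurements. By part 2), a coplanar protocol with resolution $O(\delta)$ needs $N\gtrsim h/\delta$, and so saves at most a constant factor.

*Proof.* Fix a smooth convex body in $\{x_3\le0\}$ whose boundary contains $[-2,2]^2\times\{0\}$. Dilate it by a large factor $b\ge h$, and call its indicator $u_0$. Over the square $S=[0,b]^2$, replace the flat face with the graph of an $\varepsilon$-Lipschitz function supported in $S$ and bounded by $h$. For $b$ large enough, all resulting images and their rigid motions belong to $\mathcal U(\rho,\varepsilon)$, and have total variation at most $Cb^2$. When the normals are coplanar, we take the face parallel to their plane.

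• *Proof of 1) and 2)* Put $\lambda_0=\delta/\sqrt N$ in case 1), and $\lambda_0=(h\delta^2/N)^{1/3}\in[\delta,h]$ in case 2). We first count the voxels meeting the layer $S\times[-\lambda_0,\lambda_0]$.

In case 1), they lie in a region of volume $Cb^2h$. In case 2), their long axes are parallel to the face, so they lie in a region of volume $Cb^2\lambda_0$. The voxels of one scan have bounded overlap and volume at least $h\delta^2$. In both cases, their total number $n_0$ is at most $Cb^2/\lambda_0^2$.

Take $\lambda=c_1\lambda_0$ with $c_1$ small, and take $b$ to be a multiple of $\lambda$. Divide $S$ into $n_1=b^2/\lambda^2\ge2n_0$ squares $S_i$. For $s\in[-1,1]^{n_1}$, let $u_s$ be the image whose face has height $\varepsilon s_i\operatorname{dist}(\cdot,\partial S_i)$ over $S_i$.

We use the parametrization in Pinkus's proof of the Hobby–Rice theorem [17]. Given a unit vector $z\in\mathbb R^{n_0+1}$, cut $[0,n_1]$ into consecutive intervals of lengths $n_1z_l^2$, and give them the signs of the $z_l$. Let $s_i(z)$ be the mean of this sign function on $[i-1,i]$. The map $z\mapsto s(z)$ is continuous and odd, and at least $n_1-n_0$ of its entries equal $\pm1$.

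Only $n_0$ measurements depend on $z$, and they do so continuously. By the Borsuk–Ulam theorem, some $s=s(z)$ satisfies $A^\delta u_s=A^\delta u_{-s}$. On the other hand,
$$\|u_s-u_{-s}\|_1=\frac{\varepsilon\lambda^3}3\sum_i|s_i|\ge\frac{\varepsilon\lambda b^2}6.$$
The map $\mathcal R$ makes at least half this error on one of the two images.

• *Proof of 3)* We use the switching construction of geometric tomography [18, Ch. 2]. Put $r=h/(8N)$. Consider a grid of spacing $h$ in $S$, at distance at least $h$ from its edges. The points within distance $r$ of some slice boundary have density at most $2Nr/h=1/4$ in space. By averaging, we can translate the body and the grid so that at least half of the grid points are farther than $r$ from all slice boundaries.

At each of these points, place on the face a cone of base radius $3^{-N}r/4$ and slope $\varepsilon$. Let $q$ be the indicator of the union of these cones, so that $\|q\|_1\ge c_N\varepsilon hb^2$. For $F\subset\{1,\dots,N\}$, put
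$$\tau_F=r\sum_{j\in F}3^{-j}\theta_j,\qquad w=\sum_F(-1)^{|F|}\,q(\cdot-\tau_F).$$
We have $|\tau_F|<r/2$, and distinct shifts differ by more than $3^{-N}r/2$. All translated cones are therefore disjoint, and $\|w\|_1=2^N\|q\|_1$.

For $j\notin F$, the cones indexed by $F$ and $F\cup\{j\}$ differ by a translation along $\theta_j$ inside one slice of scan $j$. Their contributions to that scan cancel. Hence $Aw=0$.

Since $q=(u_0+q)-u_0$, we can write $w=\sum_l\pm u_l$ with $2^{N+1}$ images $u_l$ of the class. If $\mathcal R$ is linear, then
$$w=\sum_l\pm\big(u_l-\mathcal R(A^\delta u_l)\big),$$
so one of these errors is at least $\|q\|_1/2$.

If the normals are coplanar, all translated cones stand on the same face. Adding to $u_0$ the cones with $|F|$ even, or those with $|F|$ odd, gives two images of the class. They have the same data and differ by $w$. $\square$

Finally, we compare with the low-rank model.

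**Proposition IV.4.** *Let $u=\mathbf 1_{B(0,r)}$ and $v(y,t)=\sum_{l=1}^Rf_l(y)g_l(t)$, with $R\ge1$. Then*
$$\|u-v\|_1\ge\frac r{800R}\,\mathrm{TV}(u).$$

*Proof.* Divide $[r/2,r]$ into $4R+1$ consecutive intervals $Z_0,G_1,Z_1,\dots,G_{2R},Z_{2R}$ of equal length $\Delta\ge r/(10R)$. Each annulus $P_i=\{y:\sqrt{r^2-|y|^2}\in G_i\}$ has area at least $\pi r\Delta$.

For almost all $y_i\in P_i$ and $t_k\in Z_k$, the $2R\times2R$ matrix with entries $u(y_i,t_{k-1})-u(y_i,t_k)$ is the identity. The corresponding matrix for $v$ has rank at most $R$. Their difference has nuclear norm at least $R$, and hence entrywise $\ell^1$ norm at least $R$. Thus
$$\sum_{i,k}|(u-v)(y_i,t_k)|\ge R/2.$$
Averaging over the points gives $\|u-v\|_1\ge\frac R2\pi r\Delta^2\ge\pi r^3/(200R)$. Since $\mathrm{TV}(u)=4\pi r^2$, the claim follows. $\square$

By [1, Theorem III.2], uniqueness in the Tucker model requires one multilinear rank to be at most the number of slices. For a ball occupying a fixed fraction of the field of view, every tensor in that range has error at least a constant times $h\,\mathrm{TV}(u)$.

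## V. CONCLUSION

For images with separated interfaces of small slope, three gap-free thick-slice scans with independent normals reach the resolution of their in-plane pixels. With continuous noiseless in-plane data, TV minimization recovers such piecewise constant images exactly, also for oblique scans. With box profiles and a fixed number of scans, both non-coplanar normals and a nonlinear reconstruction are necessary for this gain.

The results locate interfaces far below the slice thickness, but do not separate two interfaces lying within one slice. The constants have not been optimized, and we have not tested them at clinical values of $h/\delta$. It remains open whether TV minimization itself attains the rate $O(\delta)$ from pixel data. Unknown motion between the scans is another natural question.

## APPENDIX

**Lemma A.1.** *Let $h=1$, $W=[-\Lambda,\Lambda]$ and $s,\tilde s\in\mathcal P(W)$. Assume that the difference $P_+-P_-$ of the polynomials of $s$ does not change sign on $W$. Then, for the profiles of any scan,*
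$$\int_{-1}^1|s-\tilde s|\le C(M,d)\,D,\qquad D=\sum_{k:\,I_k\subset W}\Big|\int\varphi_k\,(s-\tilde s)\Big|.$$

*Proof.* The two breakpoints cut $W$ into left, middle and right pieces, on each of which $s-\tilde s$ is a polynomial. Call a piece *long* if its length is at least $\lambda=(d+1)(2M+1)$.

A long piece contains $d+1$ intervals $I_k$ at mutual distances at least $1$. On each of them, the polynomial attains its $\varphi_k$-weighted mean, whose modulus is at most $D$. By Lagrange interpolation, this polynomial is $O(D)$ on all of $W$.

Since $\Lambda=1+2\lambda$, an outer piece that meets $[-1,1]$ is long. It remains to treat a short middle piece $J$ meeting $[-1,1]$. In that case both outer pieces are long, so $P_\pm-\tilde P_\pm=O(D)$ on $W$. Therefore $s-\tilde s=O(D)$ outside $J$, and $s-\tilde s=\pm(P_+-P_-)+O(D)$ on $J$.

All intervals $I_k$ meeting $J$ lie in $W$. Summing the corresponding data gives
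$$\Big|\int_J\Phi\,(P_+-P_-)\Big|\le CD.$$
As $\Phi\ge1$ and $P_+-P_-$ does not change sign, we obtain $\int_J|s-\tilde s|\le CD$. $\square$
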